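# Persistence landscapes of multivariate samples: sharp dependency on the covariance spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the mean $L^1$-norm of the persistence landscape of Vietoris–Rips loops can be for a sample of $N$ points whose covariance matrix has eigenvalues $\theta_1\ge\dots\ge\theta_m$. For bivariate samples, Aromi, Katz and Vives gave a bound of order $4^NN\theta_2$. We replace it by $4N\theta_2$ and show that $N\theta_2$ is the exact worst-case order for every covariance matrix, every $N\ge4$ and every fixed dimension $m\ge2$. A finer bound involves all eigenvalues and the tail of the distribution, and it is optimal up to constants under a regularity condition on the tail. For independent Normal samples we find the order of the mean norm, with constants depending only on $m$. When $N^2\theta_2\le\theta_1$, we also find it in every homological degree $r\ge1$ with $N\ge2r+2$.

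**Keywords:** persistence landscapes, Vietoris–Rips complex, covariance matrix, total persistence

## 1. Introduction

The norm of the persistence landscape of Bubenik (2015) measures the loops of a point cloud by a single number. Since the work of Gidea and Katz (2018) it has served as an indicator of stress in financial markets. To interpret it, one needs to know how far it is constrained by ordinary second moments. Aromi, Katz and Vives (2021) studied this question for $N$ points drawn from a distribution with covariance eigenvalues $\theta_1\ge\dots\ge\theta_m$. Their main estimate, Theorem 7 of their paper, states for $m=2$ that

$$\mathrm E\|\Lambda\|_1\le L_1(N)^2\,N\,\theta_2,\qquad L_1(N)=\sum_{i=4}^N\binom Ni\sim2^N. \tag{1}$$

It shows that strong correlation suppresses loops. Their Remarks 9 and 10 assert the same bound for all $m$, and an analogue with $\theta_{r+1}$ for $r$-dimensional holes.

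Several other results bear on (1). Goff (2011) bounded the first Betti number of a Euclidean Vietoris–Rips complex by $C_mN$, and Schweinhart (2021) did the same for the total number of bars in degree one. By stability, no bar is longer than twice the largest distance of a point from a given line. Together these facts give $\mathrm E\|\Lambda\|_1\le C_mN^2\theta_2$, which is the best bound in terms of $\theta_2$ that we can extract from earlier work. Balitskiy, Coskunuzer and Mémoli (2025) bound individual lifetimes by widths, including an $\ell^\infty$ version of principal components for Čech complexes. Divol and Polonik (2019) find the limit of total persistence for a fixed density on a cube, bounded above and below. Nakayama (2025) gives moment bounds for total persistence under general distributions.

In this paper we find the sharp form of (1). Theorem 6 replaces $L_1(N)^2$ by $4$, extends the bound to all dimensions and all $p$-norms, and does not require independence. Theorem 9 refines it to

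$$\mathrm E\|\Lambda\|_1\le C_m\int_0^\infty\Phi\big(N\,P(R^2>u)\big)\,du,$$

where $R$ is the Mahalanobis distance of a sample point from the mean and

$$\Phi(n)=\min\Big\{n\theta_2,\ \sum_{k=2}^m n^{1-2/k}(\theta_1\cdots\theta_k)^{1/k}\Big\}. \tag{2}$$

For every covariance matrix and every $N\ge4$, the order $N\theta_2$ is attained. The refined bound is attained up to constants within each class of distributions defined by a regular tail bound (Corollary 11).

For independent Normal samples, Theorem 14 gives matching upper and lower bounds. The behavior changes at $N^2\theta_2=\theta_1$. For a bivariate Normal sample with fixed variances and fixed $N\ge4$, the mean norm vanishes like $(1-\rho^2)^{5/2}$ as the correlation $\rho$ tends to $\pm1$, whereas (1) gives the rate $1-\rho^2$. The same theorem shows that the proposed extension of (1) to $\theta_{r+1}$ fails for Vietoris–Rips complexes when $r\ge2$.

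Section 2 collects the topological tools. Section 3 contains the results and their proofs. Section 4 specializes them to bivariate data and sliding windows, and Section 5 concludes.

## 2. Background

Throughout, $m\ge2$ and homology has coefficients in a fixed field. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $m$ and on the homological degree $r\ge1$. We write $A\asymp B$ if $cB\le A\le CB$.

### 2.1 Persistent homology

A point cloud is a finite family $\mathbb X=(x^1,\dots,x^N)$ in $\mathbb R^m$. The Vietoris–Rips complex $\mathrm{VR}_t(\mathbb X)$ consists of the subfamilies of diameter at most $t$. Its persistent homology in degree $r\ge1$ is described by finitely many bounded bars $[b,d)$, and repeating a point does not change them. Let $n_r(\mathbb X,t)$ be the number of bars with $d-b>t$.

We use the stability theorem of Cohen-Steiner, Edelsbrunner and Harer (2007) in the following form; see Edelsbrunner and Harer (2010, Chapter VIII). If two filtration functions on a finite complex differ by at most $\epsilon$, then their bars can be matched so that endpoints move by at most $\epsilon$ and unmatched bars have length at most $2\epsilon$. The three lemmas below are standard in substance.

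**Lemma 1** *Let $a,b\ge0$ and suppose that $-a\le|y^i-y^j|-|x^i-x^j|\le b$ for all $i,j$. Then $n_r(\mathbb X,t+a+b)\le n_r(\mathbb Y,t)$ for all $t\ge0$.*

**Proof** On the full simplex with $N$ vertices, the functions $\operatorname{diam}_{\mathbb X}$ and $\operatorname{diam}_{\mathbb Y}+(a-b)/2$ differ by at most $(a+b)/2$. Adding a constant preserves the lengths of bars, so stability applies. ∎

A subfamily $Q$ of $\mathbb X$ is *isolated* if its distance from every remaining point exceeds $\operatorname{diam}Q$.

**Lemma 2** *If $Q_1,\dots,Q_n$ are disjoint isolated subfamilies, then the bars of $\mathbb X$ in degree $r\ge1$ include those of all the $Q_j$, with multiplicity.*

**Proof** For $t\le\operatorname{diam}Q_j$, the complex $\mathrm{VR}_t(Q_j)$ is a union of components of $\mathrm{VR}_t(\mathbb X)$. This gives a projection $H_r(\mathrm{VR}_t(\mathbb X))\to H_r(\mathrm{VR}_t(Q_j))$. For larger $t$ the target is zero, so the projections extend by zero to a morphism of persistence modules. Together these morphisms are a left inverse of the natural map from $\bigoplus_jH_r(\mathrm{VR}_\bullet(Q_j))$, which is therefore a direct summand. ∎

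Let $Y\subset\mathbb R^m$ be a finite set. Order its edges by length, breaking ties arbitrarily. An edge is *irreducible* if it is not the last edge of any triple of points. These edges form the relative neighborhood graph of Toussaint (1980), with ties resolved. Koyama, Mémoli, Robins and Turner (2023) use this graph to compute persistence in degree one.

We say that a graph $\Gamma$ on $Y$ *generates above* $t_0$ if, for every $t\ge t_0$, each edge of $\mathrm{VR}_t(Y)$ differs by a boundary in $\mathrm{VR}_t(Y)$ from a path in $\Gamma\cap\mathrm{VR}_t(Y)$. Let $\kappa_m$ be the kissing number, the largest number of unit vectors in $\mathbb R^m$ with pairwise angles at least $60^\circ$. Thus $\kappa_2=6$ and $\kappa_m\le3^m$.

**Lemma 3** *(i) The irreducible edges generate above $0$, and each point lies on at most $\kappa_m$ of them.*

*(ii) If $\Gamma$ generates above $t_0$, then at most $\dim H_1(\Gamma)$ bars of degree one have $d>t_0$.*

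**Proof** (i) A reducible edge is homologous to a path of two earlier edges, so the first claim follows by induction along the order. If $xy$ and $xz$ are irreducible, then $yz$ is the last edge of their triple. Hence the angle at $x$ is at least $60^\circ$.

(ii) The spaces $H_1(\Gamma\cap\mathrm{VR}_t)$ form an increasing family of subspaces of $H_1(\Gamma)$, and they map onto $H_1(\mathrm{VR}_t)$ for $t\ge t_0$. So the persistence module restricted to $[t_0,\infty)$ is generated by $\dim H_1(\Gamma)$ elements. A direct sum of $n$ interval modules needs $n$ generators. ∎

### 2.2 The persistence landscape

**Definition 4** *To a bar $[b,d)$ attach the function $f(x)=\min\{x-b,d-x\}_+$. Let $\lambda_k(x)$ be the $k$-th largest of these values over the bars of degree $r$, or zero if there are fewer than $k$ bars. The landscape is $\Lambda^{(r)}=(\lambda_k)_{k\ge1}$, and we write $\Lambda=\Lambda^{(1)}$. Following Aromi, Katz and Vives, we set $\|\Lambda^{(r)}\|_p=\sum_k\|\lambda_k\|_p$ for $1\le p<\infty$.*

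Summing the areas under the functions $f$ gives

$$\|\Lambda^{(r)}\|_1=\sum_{[b,d)}\Big(\frac{d-b}2\Big)^2=\int_0^\infty2s\,n_r(\mathbb X,2s)\,ds. \tag{3}$$

The $\lambda_k$ arise from the functions $f$ by repeatedly replacing a pair by its maximum and minimum. Such a step preserves the sum of the $p$-th powers of the two norms and moves these powers apart. By concavity of $x^{1/p}$, it does not increase the sum of the norms. Hence

$$\|\Lambda\|_p\le\sum_{[b,d)}\|f\|_p\le\sum_{[b,d)}\Big(\frac{d-b}2\Big)^{1+1/p}. \tag{4}$$

## 3. Average values of norms of persistence landscapes

Let $X$ be a random vector in $\mathbb R^m$ with finite covariance matrix $\Sigma$. Landscapes are invariant under isometries. We therefore assume that $X$ is centered and that $\Sigma=\operatorname{diag}(\theta_1,\dots,\theta_m)$ with $\theta_1\ge\dots\ge\theta_m\ge0$. Put

$$\sigma_j=\sqrt{\theta_j},\qquad R^2=\sum_{j:\,\theta_j>0}\frac{X_j^2}{\theta_j},\qquad M(h)=\prod_{j=1}^m\max\Big\{1,\frac{\sigma_j}h\Big\}.$$

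A *sample* is a cloud $(X^1,\dots,X^N)$ in which every point has the law of $X$. Independence is assumed only where stated.

All our upper bounds count the long bars by passing to a simpler cloud and then integrate in (3). This scheme goes back to Cohen-Steiner, Edelsbrunner, Harer and Mileyko (2010); see also Schweinhart (2021). The gain here comes from showing that many points of the simpler cloud contribute nothing to the count.

### 3.1 A linear bound

Write points as $(u,w)\in\mathbb R\times\mathbb R^{m-1}$. For $s>0$ define

$$T_s(u,w)=\big(u,(1-s/|w|)_+\,w\big),\qquad T_s(u,0)=(u,0).$$

The second component is $w$ minus its nearest point in the ball of radius $s$, which is a $1$-Lipschitz function of $w$. So $T_s$ does not increase distances, and it moves each point by at most $s$. Lemma 1 gives

$$n_r(\mathbb X,2s)\le n_r(T_s\mathbb X,0). \tag{5}$$

**Proposition 5** *Let $A_m=1+\kappa_m/2$. For every point cloud in $\mathbb R^m$, every line $L$ and every $s>0$,*

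$$n_1(\mathbb X,2s)\le A_m\,\#\{i:d(x^i,L)>s\}.$$

**Proof** Take $L$ to be the first axis. Suppose that the set $T_s\mathbb X$ has $l$ points on $L$ and $k$ points off $L$. Then $k\le\#\{i:d(x^i,L)>s\}$. We count its irreducible edges.

Those within $L$ join consecutive points. Those with both ends off $L$ number at most $\kappa_mk/2$. A point $x\notin L$ has at most two irreducible edges to $L$. Indeed, if $y,z\in L$ lie on the same closed half-line from the foot of $x$, with $z$ the farther, then $xz$ is strictly the longest edge of the triple.

There are thus at most $l-1+2k+\kappa_mk/2$ irreducible edges, also when $l=0$. They form a connected graph on $l+k$ vertices, whose first Betti number is at most $A_mk$. Now apply Lemma 3 and (5). ∎

**Theorem 6** *For every point cloud in $\mathbb R^m$, every line $L$ and every $1\le p<\infty$,*

$$\|\Lambda\|_p\le A_m\sum_{i=1}^Nd(x^i,L)^{1+1/p}. \tag{6}$$

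*Consequently every sample, independent or not, satisfies*

$$\mathrm E\|\Lambda\|_p\le A_m\,N\,(\theta_2+\dots+\theta_m)^{\frac{p+1}{2p}}.$$

*In particular, $\mathrm E\|\Lambda\|_1\le4N\theta_2$ when $m=2$.*

**Proof** Multiply the inequality of Proposition 5 by $(1+1/p)s^{1/p}$, integrate over $s>0$, and use (4). This proves (6). For the first principal axis, $\mathrm E\,d(X,L)^2=\theta_2+\dots+\theta_m$. Since $1+1/p\le2$, Jensen's inequality completes the proof. ∎

### 3.2 Dependency on the whole spectrum

To bring in the other eigenvalues we round the cloud to a lattice, as Edelsbrunner, Kahle and Kanazawa (2026) do for persistent Betti numbers. Counting all occupied lattice points would lose a logarithmic factor, so we count only certain boundary points.

For $y\in\mathbb Z^m$ let $\pi_jy=y-\operatorname{sgn}(y_j)e_j$, with $\operatorname{sgn}0=0$. If $y$ is off the axis $\mathbb Ze_1$, let $j(y)\ge2$ be the largest index with $y_j\ne0$. Given a finite set $Y\subset\mathbb Z^m$, an off-axis point $y\in Y$ is *sheltered* if $\pi_jy\in Y$ for all $j$, and *exposed* otherwise. Points on the axis are neither.

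**Proposition 7** *If $Y\subset\mathbb Z^m$ is finite and has $e$ exposed points, then $n_1(Y,\sqrt2)\le\kappa_me$.*

**Proof** Let $\Gamma$ consist of

(a) the edges between consecutive points of $Y$ on the axis;

(b) the edges from $y$ to $\pi_{j(y)}y$, for sheltered $y$;

(c) the irreducible edges with an exposed endpoint.

The edges (a) and (b) form a forest. Indeed, a cycle cannot lie within the axis, and a vertex of the cycle maximizing $\sum_{j\ge2}|y_j|$ would have only one available edge. Hence $\dim H_1(\Gamma)\le\kappa_me$. By Lemma 3 it suffices to show that $\Gamma$ generates above $\sqrt2$, and only irreducible edges need to be considered.

We first show that an irreducible edge $yz\notin\Gamma$ has length one. It has no exposed endpoint and does not lie within the axis. We can name its endpoints and choose $i$ so that $y$ is sheltered, $y_i\ne z_i$ and $|y_i|\ge|z_i|$. If both endpoints are sheltered, any coordinate in which they differ will do. If $z$ is on the axis, take $i=j(y)$. Then $\pi_iy\in Y$ is at distance one from $y$ and is strictly closer to $z$ than $y$ is. If $|y-z|>1$, this makes $yz$ reducible, a contradiction.

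It remains to treat edges of length one. They are all irreducible, and each has the form $yz$ with $z=\pi_iy$ and $y_i\ne0$. We use induction on $\sum_j|y_j|$. Suppose that $yz\notin\Gamma$. Then $y$ is sheltered and $i<j:=j(y)$. So $z$ is off the axis, hence sheltered, and $j(z)=j$. The points $y,\pi_jy,\pi_jz,z$ belong to $Y$ and form a unit square, which spans a simplex at scale $\sqrt2$. Thus $yz$ is homologous to the path

$$y\to\pi_jy\to\pi_jz\to z.$$

The outer edges are of type (b), and the induction hypothesis applies to the middle one. ∎

The function $\Phi$ in (2) is nondecreasing and concave on $[0,\infty)$, with $\Phi(0)=0$. It is therefore subadditive, and $\Phi(an)\le a\Phi(n)$ for $a\ge1$. Also, $\Phi(n)=n\theta_2$ for $n\le1$.

**Proposition 8** *Let $\mathbb X$ be a point cloud, and let $R_1,\dots,R_N\ge0$ satisfy $|x^i_j|\le R_i\sigma_j$ for all $i,j$. Then*

$$\|\Lambda\|_1\le C\int_0^\infty\Phi\big(\#\{i:R_i^2>u\}\big)\,du.$$

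**Proof** Let $q_s(x)\in\mathbb Z^m$ be obtained by rounding each coordinate of $x/s$ to the nearest integer, with a fixed rule for ties. Let $e(s)$ be the number of exposed points of $Y_s=q_s(\mathbb X)$. Since $|sq_s(x)-x|\le s\sqrt m/2$, Lemma 1 and Proposition 7 give

$$n_1\big(\mathbb X,(2\sqrt m+\sqrt2)s\big)\le\kappa_me(s).$$

By (3), $\|\Lambda\|_1\le C\int_0^\infty s\,e(s)\,ds$.

For $\gamma\in2^{\mathbb Z}$ let $S_\gamma=\{i:\gamma/2<R_i\le\gamma\}$. Let $e_\gamma(s)$ count the exposed points of $Y_s$ of the form $q_s(x^i)$ with $i\in S_\gamma$. Points with $R_i=0$ are at the origin, so $e\le\sum_\gamma e_\gamma$. We claim that, with $n=\#S_\gamma$,

$$\int_0^\infty s\,e_\gamma(s)\,ds\le C\gamma^2\Phi(n). \tag{7}$$

This suffices, because $n\le\#\{i:R_i^2>u\}$ for $u\in(\gamma^2/16,\gamma^2/4]$, and these intervals are disjoint.

If $i\in S_\gamma$ and the $k$-th coordinate of $q_s(x^i)$ is nonzero, then $s\le2\gamma\sigma_k$. So $e_\gamma(s)$ is at most $n$ and vanishes for $s>2\gamma\sigma_2$. The integral in (7) is therefore at most $2\gamma^2n\theta_2$.

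To obtain the other term of the minimum in (2), split $e_\gamma=\sum_{k=2}^me_{\gamma,k}$ according to the value $k=j(y)$. Only $s\le2\gamma\sigma_k$ contributes to $e_{\gamma,k}$. For such $s$ and for $j\le k$, the coordinate $y_j$ takes at most $2\gamma\sigma_j/s+2\le6\gamma\sigma_j/s$ values. Thus

$$e_{\gamma,k}(s)\le\min\big\{n,\ (6\gamma/s)^k\sigma_1\cdots\sigma_k\big\}.$$

For $k\ge3$, splitting the integral where these two bounds agree gives

$$\int_0^\infty s\,e_{\gamma,k}(s)\,ds\le54\,\gamma^2n^{1-2/k}(\theta_1\cdots\theta_k)^{1/k}.$$

For $k=2$ we count empty discs. The idea of charging squared lengths to empty regions is familiar from planar spanning trees; see Gilbert and Pollak (1968). Each point $y$ counted by $e_{\gamma,2}(s)$ has a neighbor $z=\pi_jy\notin Y_s$ in the plane of the first two coordinates. Each $z$ arises from at most four points $y$. In that plane take the discs of radius $s/4$ about the points $sz$. They are disjoint, and since $s\le2\gamma\sigma_2$ they lie in the rectangle

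$$V=[-3\gamma\sigma_1,3\gamma\sigma_1]\times[-3\gamma\sigma_2,3\gamma\sigma_2].$$

Because $z\notin Y_s$ and $y\in Y_s$, every point $v$ of such a disc satisfies $s/4\le d(v,\mathbb X)\le2\sqrt m\,s$. Hence

$$e_{\gamma,2}(s)\le\frac{64}{\pi s^2}\operatorname{area}\big\{v\in V:s/4\le d(v,\mathbb X)\le2\sqrt m\,s\big\}.$$

For fixed $v$, the admissible values of $s$ have measure at most $\log(8\sqrt m)$ with respect to $ds/s$. Tonelli's theorem gives $\int_0^\infty s\,e_{\gamma,2}(s)\,ds\le C\gamma^2\sqrt{\theta_1\theta_2}$, and (7) follows. ∎

**Theorem 9** *Every sample of size $N$, independent or not, satisfies*

$$\mathrm E\|\Lambda\|_1\le C\int_0^\infty\Phi\big(N\,P(R^2>u)\big)\,du. \tag{8}$$

**Proof** Almost surely $|X_j|\le R\sigma_j$ for all $j$. Apply Proposition 8, take expectations, and use Jensen's inequality for the concave function $\Phi$. ∎

Since $\mathrm ER^2\le m$, the integral in (8) is at most $mN\theta_2$. By dominated convergence it is $o(N)$ for each fixed distribution, so distributions that attain the order $N\theta_2$ must depend on $N$.

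We now show that (8) is sharp. An *envelope* is a nonincreasing function $G:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2m)$ and has finite integral $K$. Let $\mathcal F(\Sigma,G)$ be the class of distributions with covariance matrix $\Sigma$ and with $P(R^2>u)\le G(u)$ for all $u$.

**Theorem 10** *For every $\Sigma$, every envelope $G$ and every $N\ge4$, there is a distribution in $\mathcal F(\Sigma,G)$ whose independent samples of size $N$ satisfy*

$$\mathrm E\|\Lambda\|_1\ge\frac cK\int_{\{u:\,NG(u)\ge1\}}\Phi\big(NG(u)\big)\,du.$$

**Proof** If $\theta_2=0$, take equal masses at $\pm\sigma_1e_1$. Assume $\theta_2>0$. For $j\ge0$ put $a_j=\lfloor NG(16^j)\rfloor$ and $b_j=a_j-a_{j+1}$. The $b_j$ are nonnegative integers with sum $N$. If $a_j\ge1$, then $NG(16^j)\le2a_j$. By monotonicity and subadditivity,

$$\int_{\{NG\ge1\}}\Phi(NG)\le32\sum_j16^j\Phi(a_j)\le35\sum_j16^j\Phi(b_j). \tag{9}$$

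We place $b_j$ small squares at the $j$-th scale and then correct the covariance.

*The squares.* For each $j$ with $b_j\ge1$ define

$$\delta_j^2=\frac{\Phi(b_j)}{m\,b_j},\qquad\gamma_j=\frac{4^j}{\sqrt{5mK}},\qquad h_j=\frac{\gamma_j\delta_j}{10}.$$

By (2), $\delta_j\le\sigma_2$, and $\sigma_1\cdots\sigma_k/\delta_j^k\ge b_j$ for some $k$. Hence $M(\delta_j)\ge b_j$. Consider the points whose $i$-th coordinate lies in $(\sigma_i+\delta_j\mathbb Z)\cap[\sigma_i,2\sigma_i]$ when $\sigma_i\ge\delta_j$, and is zero otherwise. There are at least $M(\delta_j)$ of them. Choose $b_j$ and multiply them by $\gamma_j$. Each resulting point $z$ is the center of a square of generation $j$, with vertices $z\pm h_je_1$ and $z\pm h_je_2$.

*The distribution.* Give each vertex mass $1/(8N)$, and average over the $2^m$ changes of coordinate signs. The resulting measure $F_0$ has mass $1/2$, mean zero and vanishing mixed second moments. In generation $j$ we have $|x_i|\le2.1\gamma_j\sigma_i$, so $R^2\le16^j/K\le16^j$. Therefore

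$$\int R^2\,dF_0\le\frac1{2K}\sum_j16^jG(16^j)\le\frac8{15}.$$

It follows that $\int x_i^2\,dF_0=(1-\zeta_i)\theta_i$ with $\zeta_i\in[0,1]$. For each $i$ add masses $1/(4m)$ at the two points $\pm\sqrt{2m\zeta_i}\,\sigma_ie_i$. We obtain a probability distribution with covariance matrix $\Sigma$, and the added points have $R^2\le2m$. If $u\ge2m$ and $j$ is least with $16^j>u$, then

$$P(R^2>u)\le\frac{a_j}{2N}\le G(u).$$

So the distribution belongs to $\mathcal F(\Sigma,G)$.

*The bars.* Distinct centers of generation $j$, reflections included, are at least $10h_j$ apart. Centers of generations $j<j'$ differ in the first coordinate by at least $\gamma_{j'}\sigma_1/2\ge5\max\{h_j,h_{j'}\}$. A center of generation $j$ is at distance at least $\gamma_j\sigma_2\ge10h_j$ from every coordinate axis. So if the sample hits all four vertices of a square, the sample points on that square are isolated and have the bar $[\sqrt2h_j,2h_j)$.

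Each vertex has mass at least $2^{-m}/(8N)$. Using four disjoint blocks of $\lfloor N/4\rfloor$ sample points, we see that a given square is fully hit with probability at least $(1-\exp(-2^{-m-6}))^4$. Lemma 2 gives

$$\mathrm E\|\Lambda\|_1\ge c\sum_jb_jh_j^2\ge\frac cK\sum_j16^j\Phi(b_j).$$

Together with (9) this proves the theorem. ∎

Call an envelope *regular* if $\int_u^\infty G\le K'uG(u)$ for some $K'$ and all $u\ge1$.

**Corollary 11** *Let $N\ge4$, let $\Sigma$ be any covariance matrix, and consider independent samples.*

*(i) The supremum of $\mathrm E\|\Lambda\|_1$ over all distributions with covariance matrix $\Sigma$ is $\asymp N\theta_2$.*

*(ii) If $G$ is a regular envelope, the supremum over $\mathcal F(\Sigma,G)$ is $\asymp\int_0^\infty\Phi(NG(u))\,du$, with constants depending only on $m$ and $K'$.*

**Proof** The upper bounds are Theorems 6 and 9. For (i), apply Theorem 10 with $G=1/N$ on $[2m,2mN)$ and $G=0$ afterwards. Then $K\le4m$ and the integral is at least $2mN\theta_2$.

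For (ii), note that $K\le1+K'$, and let $u_0=\sup\{u:NG(u)\ge1\}$. For $u>u_0$,

$$\int_u^\infty\Phi(NG)=N\theta_2\int_u^\infty G\le K'u\theta_2.$$

On the other hand $\int_0^{u_0}\Phi(NG)\ge u_0\theta_2$. Letting $u\downarrow u_0$ shows that the full integral is at most $1+K'$ times the integral in Theorem 10. ∎

### 3.3 Nearly collinear distributions

The distributions just constructed are discrete. If the first coordinate has a bounded conditional density, holes near a line become much rarer, because they require several close coincidences. This holds in every degree.

A tuple $(a_0,b_0,\dots,a_r,b_r)$ of points of a cloud, with distinct indices, is called a *frame* if, with $t=|a_0-b_0|$, the following hold for $1\le i\le r$:

- $|a_i-b_i|\ge t$;
- each of $a_i,b_i$ is within distance $t$ of each of $a_0,b_0$.

The next proof uses the exact sequence for adding one edge, as in Meshulam (2003). For $r=1$ it amounts to counting components of the lunes of Koyama et al. (2023).

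**Proposition 12** *For $r\ge1$, the number of bars of degree $r$ is at most the number of frames.*

**Proof** Let $\Delta^+$ be the flag complex obtained from a flag complex $\Delta$ by adding an edge $e$. The new simplices are those containing $e$, so

$$H_j(\Delta^+,\Delta)\cong\tilde H_{j-2}(\operatorname{lk}e). \tag{10}$$

Here $\operatorname{lk}e$ is the subcomplex induced on the common neighbors of the endpoints of $e$, and $\tilde H_{-1}(\emptyset)$ has dimension one.

Let $\nu_r(\Delta)$ be the number of sets of $r$ pairwise disjoint non-edges of $\Delta$. We claim that $\dim\tilde H_{r-1}(\Delta)\le\nu_r(\Delta)$ for all $r\ge0$. This is clear if $r=0$ or if there are no non-edges. Otherwise add a non-edge $e$. By (10) and induction on $r$ and on the number of non-edges,

$$\dim\tilde H_{r-1}(\Delta)\le\dim\tilde H_{r-2}(\operatorname{lk}e)+\dim\tilde H_{r-1}(\Delta^+)\le\nu_{r-1}(\operatorname{lk}e)+\nu_r(\Delta^+)\le\nu_r(\Delta).$$

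Now build the Vietoris–Rips filtration one edge at a time, in order of length. Every bar of degree $r$ dies. By (10) and the claim, at most $\nu_r(\operatorname{lk}e)$ bars die when $e$ is added. The edge $e$ together with $r$ disjoint non-edges of its link is a frame. ∎

**Theorem 13** *Let $X=(U,W)\in\mathbb R\times\mathbb R^{m-1}$, and suppose that the conditional law of $U$ given $W$ has a density bounded by a constant $D$. For an independent sample and every $r\ge1$,*

$$\mathrm E\|\Lambda^{(r)}\|_1\le C_r\,N^{2r+2}D^{2r+1}\,\mathrm E|W|^{2r+3},$$

*where $C_r$ depends only on $r$.*

**Proof** Consider a frame, and let $\omega$ be twice the largest distance of its points from the first axis. Write $u(a)$ for the first coordinate of $a$. At the cost of a factor $2^{r+1}$ in the count, assume that $u(a_i)\le u(b_i)$ for all $i$. Put

$$v=u(b_0)-u(a_0)\le t,\qquad\eta=\min\{\omega,\omega^2/v\}.$$

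For $0\le i\le r$ we have

$$u(b_i)-u(a_i)\ge\sqrt{(t^2-\omega^2)_+}\ge t-\eta.$$

Also $u(b_i)-u(a_0)\le t$ and $u(b_0)-u(a_i)\le t$. Subtracting these inequalities gives

$$|u(a_i)-u(a_0)|\le\eta,\qquad|u(b_i)-u(b_0)|\le\eta.$$

Apply this to the cloud $T_s\mathbb X$. Fix a tuple of indices and condition on all the $W^i$. Then $\omega$ is fixed, and the first coordinates are independent with densities at most $D$. In particular $v\neq0$ almost surely. The conditional probability of the last inequalities, with $v>0$, is at most

$$D\int_0^\infty(2D\eta)^{2r}\,dv\le2\cdot4^r(D\omega)^{2r+1}.$$

Here $\omega$ is at most twice the maximum of $|W^i|\,\mathbf 1_{\{|W^i|>s\}}$ over the tuple. By (5) and Proposition 12,

$$\mathrm E\,n_r(\mathbb X,2s)\le C_rN^{2r+2}D^{2r+1}\,\mathrm E\big[|W|^{2r+1}\mathbf 1_{\{|W|>s\}}\big].$$

Multiply by $2s$ and integrate, using (3). ∎

### 3.4 The Normal distribution

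For Normal samples, Theorems 9 and 13 together give the exact order. The lower bounds count isolated cross-polytopes, as in Kahle (2011). We realize them by regular polygons, a construction found in Chambers, de Silva, Erickson and Ghrist (2010).

**Theorem 14** *Consider an independent sample of size $N$ from a Normal distribution in $\mathbb R^m$ with $\theta_2>0$, and put $\tau=N\sqrt{\theta_2/\theta_1}$.*

*(i) If $\tau\le1$, $r\ge1$ and $N\ge2r+2$, then*

$$\mathrm E\|\Lambda^{(r)}\|_1\asymp\sqrt{\theta_1\theta_2}\;\tau^{2r+2}.$$

*(ii) If $\tau\ge1$ and $N\ge4$, then*

$$\mathrm E\|\Lambda\|_1\asymp\sqrt{\theta_1\theta_2}\,(1+\log\tau)+\sum_{k=3}^mN^{1-2/k}(\theta_1\cdots\theta_k)^{1/k}.$$

*The constants depend only on $m$ and $r$.*

**Proof** *Upper bounds.* For (i), apply Theorem 13 with $D=(2\pi\theta_1)^{-1/2}$ and $\mathrm E|W|^{2r+3}\le C\sigma_2^{2r+3}$. For (ii), Markov's inequality gives $P(R^2>u)\le2^{m/2}e^{-u/4}$. Substituting $n=Ne^{-u/4}$ in (8), we obtain

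$$\mathrm E\|\Lambda\|_1\le C\int_0^N\Phi(n)\frac{dn}n\le C\int_0^N\Big(\min\{n\theta_2,\sigma_1\sigma_2\}+\sum_{k=3}^mn^{1-2/k}(\theta_1\cdots\theta_k)^{1/k}\Big)\frac{dn}n.$$

The first term integrates to $\sigma_1\sigma_2(1+\log\tau)$. The others give the stated sum, up to a factor $3$.

*Isolated polygons.* Put $n=2r+2$ and $\epsilon=(1-\cos(\pi/n))/4$. Given $z\in\mathbb R^m$ and $h>0$, take a regular $n$-gon with center $z$ and circumradius $h$, parallel to the plane of the first two coordinates. Call the balls of radius $\epsilon h$ about its vertices *small*, and the ball $B(z,4h)$ *large*. The small balls are disjoint. Consider the event that each small ball contains exactly one sample point and the large ball contains no others.

On this event the $n$ points are isolated. Opposite points are at least $(2-2\epsilon)h$ apart, and all other pairs are at most $(2-6\epsilon)h$ apart. Between these scales their complex is the boundary of a cross-polytope, an $r$-sphere. So they have a bar of degree $r$ and length at least $4\epsilon h$.

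Suppose that each small ball has probability at least $\alpha$, and that the large ball has probability $\beta\le\min\{1/2,C/N\}$. Then the event has probability at least

$$N(N-1)\cdots(N-n+1)\,\alpha^n(1-\beta)^N\ge c(N\alpha)^n. \tag{11}$$

By Lemma 2, the contributions of disjoint large balls add up.

*Polygons near the mean.* Let $h\le\sigma_2/8$ satisfy $M(h)\ge N$. Use the centers $z\in10h\mathbb Z^m\cap\prod_j[0,\sigma_j]$, of which there are at least $10^{-m}M(h)$. Comparing balls with cubes and using independence of the coordinates, we may take $\alpha=c/M(h)$, while

$$\beta\le\prod_j\min\{1,4h/\sigma_j\}\le\min\{1/2,\,4^m/N\}.$$

A factor with $\sigma_j=0$ is read as $1$. By (11),

$$\mathrm E\|\Lambda^{(r)}\|_1\ge c\,h^2M(h)\big(N/M(h)\big)^{2r+2}. \tag{12}$$

Note that $M(\sigma_2)=\sigma_1/\sigma_2$ and $M(h)\le M(h/8)\le8^mM(h)$. If $\tau\le1$, the choice $h=\sigma_2/8$ in (12) proves (i).

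Now let $\tau\ge1$ and $r=1$. By continuity there is $\delta\le\sigma_2$ with $M(\delta)=N$. Then $N\ge\sigma_1\cdots\sigma_k/\delta^k$ for every $k$. Taking $h=\delta/8$ in (12) gives

$$\mathrm E\|\Lambda\|_1\ge cN\delta^2\ge cN^{1-2/k}(\theta_1\cdots\theta_k)^{1/k},\qquad2\le k\le m. \tag{13}$$

*Polygons in the tail.* It remains to prove that $\mathrm E\|\Lambda\|_1\ge c\,\sigma_1\sigma_2\log\tau$. By (13) with $k=2$, we may assume that $\tau$ exceeds a large absolute constant. Put $\xi=N\theta_3/(\sigma_1\sigma_2)$, with $\theta_3=0$ if $m=2$. The bound (13) for $k=3$ equals $c\,\sigma_1\sigma_2\xi^{1/3}$, so we may also assume that $\xi\le\tau^{1/4}$.

For each integer $j$ with $\frac14\log\tau\le j\le\frac12\log\tau$, put $h_j^2=e^j\sigma_1\sigma_2/N$. Then

$$\sigma_3\le h_j\le\tau^{-1/4}\sigma_2.$$

Let $Q(x)=x_1^2/\theta_1+x_2^2/\theta_2$. In the plane of the first two coordinates, the ring $2j+\frac12\le Q\le2j+\frac32$ has area $\pi\sigma_1\sigma_2$. A maximal $9h_j$-separated subset of it has at least $\sigma_1\sigma_2/(81h_j^2)$ points. We use these as centers, with $h=h_j$.

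On the large ball about such a center $z$, the function $\sqrt Q$ differs from $\sqrt{Q(z)}\le\sqrt{2+\log\tau}$ by at most $4\tau^{-1/4}$. Since $\tau$ is large, $2j<Q<2j+2$ on that ball. So all the large balls are disjoint, also for different $j$. On the projection of such a ball, the density of $(X_1,X_2)$ lies between $e^{-j-1}/(2\pi\sigma_1\sigma_2)$ and $e^{-j}/(2\pi\sigma_1\sigma_2)$. Hence $\beta\le8/N\le1/2$, because $N\ge\tau$. Since $\sigma_3\le h_j$, we may take $\alpha=c/N$.

By (11), each $j$ contributes at least $c\,\sigma_1\sigma_2$ to the mean norm. There are at least $\frac14\log\tau-1$ values of $j$, which completes the proof. ∎

**Remark 15** *The order in Theorem 14(i) does not involve $\theta_3,\dots,\theta_m$, and it stays positive when they vanish. So for $2\le r\le m-1$ and $N\ge2r+2$, no inequality $\mathrm E\|\Lambda^{(r)}\|_1\le C(N)\,\theta_{r+1}$ holds for Vietoris–Rips complexes. This corrects Remark 10 of Aromi, Katz and Vives (2021).*

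## 4. Bivariate data and sliding windows

For $m=2$ and $\theta_2>0$ we have $\Phi(Ng)=\sqrt{\det\Sigma}\,\min\{1,\tau g\}$. Corollary 11 then gives the worst-case orders below, for independent samples with $N\ge4$. The constants depend on the envelope, and $A$ is taken large enough that $G=1$ on $[0,4)$. The last row is Theorem 14.

| Class of distributions | $\tau\le1$ | $\tau\ge1$ |
|---|---|---|
| All with covariance matrix $\Sigma$ | $N\theta_2$ | $N\theta_2$ |
| $G(u)=\min\{1,Au^{-q/2}\}$, $q>2$ | $N\theta_2$ | $\sqrt{\det\Sigma}\;\tau^{2/q}$ |
| $G(u)=\min\{1,Ae^{-au}\}$, $a>0$ | $N\theta_2$ | $\sqrt{\det\Sigma}\,(1+\log\tau)$ |
| $G=\mathbf 1_{[0,A)}$ | $N\theta_2$ | $\sqrt{\det\Sigma}$ |
| Normal | $N\theta_2\,\tau^3$ | $\sqrt{\det\Sigma}\,(1+\log\tau)$ |

Aromi, Katz and Vives explained their simulations heuristically through the area of the confidence ellipse, which is proportional to $\sqrt{\det\Sigma}$. For Normal samples the table confirms this up to a logarithm when $\tau\ge1$, and shows that it fails as $\tau\to0$. With equal variances $\sigma^2$ and correlation $\rho$, we have $\tau\asymp N\sqrt{1-\rho^2}$, and for $\tau\le1$

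$$\mathrm E\|\Lambda\|_1\asymp\sigma^2N^4(1-\rho^2)^{5/2}.$$

Inequality (6) also applies to a single window of a time series, with no probabilistic assumption. Let $\hat\theta_1\ge\dots\ge\hat\theta_m$ be the eigenvalues of the empirical covariance matrix of the window, normalized by $N$. Taking $L$ to be its first principal axis gives

$$\|\Lambda\|_1\le A_mN(\hat\theta_2+\dots+\hat\theta_m).$$

The empirical study of Aromi, Katz and Vives uses $m=4$ and $N=50$. Since $\kappa_4=24$ (Musin, 2008), the factor $A_mN$ equals $650$, while the factor in (1) exceeds $10^{31}$. The variance $\hat\theta_1$ along the first principal axis does not enter the bound.

## 5. Concluding remarks

For loops in fixed dimension and $N\ge4$, the largest mean $L^1$-norm compatible with a covariance matrix has order $N\theta_2$. Under a regular tail bound it has the order of the integral in Corollary 11(ii), and for independent Normal samples its order is given by Theorem 14.

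We have not optimized the constants, which in our proofs can grow exponentially or faster with $m$. In degrees $r\ge2$ our bounds match only for Normal samples with $\tau\le1$. The range $\tau>1$ and the sharp distribution-free power of $N$ in those degrees are not settled here.
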